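# On Residualized Binscatter

Claude

*Autonomous unpublished manuscript*

## Abstract

Applied researchers often regress controls out of both axes before drawing a binned scatter plot. Cattaneo, Crump, Farrell, and Feng showed that this practice is inconsistent for the regression function of a semi-linear model. We determine how far their conclusion can be strengthened. For a given regression function and first stage, the possible limits of the plot form an explicit ellipsoid, and two controls suffice to reach all of it. With fixed effects and a residual density bounded above and below on an interval, monotonicity confines the dots to a sharp polyhedral cone, while convexity does not restrict them. Our main result concerns whether the distortion can be undone. Suppose that the regressor, the $d\le n/4$ controls and the errors are Gaussian, the first stage has $R^2\le1/2$, and the regression function has Hölder smoothness $\alpha\ge1$. Put $r=R^2+d/n$. The minimax rate for estimating the centered regression function at the mean of the regressor, from the entire residualized sample, is
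$$\max\Big\{n^{-\frac{\alpha}{2\alpha+1}},\ \big(r/\log(3+nr^{\alpha+1/2})\big)^{\alpha/2}\Big\}.$$
The raw data always deliver the first term. Thus even controls independent of the regressor cause an irreversible loss once $d$ is of larger order than $n/J^2$, where $J=n^{1/(2\alpha+1)}$ is the order of the optimal number of bins.

**Keywords:** binned scatter plot, added-variable plot, fixed effects, many covariates, shape restrictions, deconvolution, minimax lower bound.

## 1 Introduction

Many published binned scatter plots display residuals. The outcome $y$ and the regressor $x$ are each regressed on controls $\mathbf w$, and the first residual is averaged over quantile bins of the second (Stepner, 2014). Cattaneo, Crump, Farrell, and Feng (2019, 2024), hereafter CCFF, study the model
$$y=\mu(x)+\mathbf w'\boldsymbol\gamma+\varepsilon,\qquad \mathbb E[\varepsilon|x,\mathbf w]=0,\tag{1.1}$$
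and show that this *residualized binscatter* generally fails to estimate $\mu$. They identify its limit, exhibit distortions, and supply a valid alternative. They also note that the bias disappears when a fixed number of controls is independent of $x$.

Their alternative requires the original data, which a reader of an existing plot may not have. Inconsistency alone does not tell that reader what to conclude. The plot might preserve the shape of $\mu$, or it might be a transformation of $\mu$ that can be inverted at little cost.

This paper examines both possibilities. We characterize the plots that can arise, first with general controls and then with fixed effects. We then give, for Gaussian designs, matching upper and lower bounds on the accuracy of any correction. The lower bound applies to all functions of the residualized observations, so it covers every choice of bins, polynomial order and smoothness restrictions.

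Section 2 describes the results informally and discusses the literature. Sections 3 to 5 state them. Section 6 draws practical lessons, and Section 7 concludes. Proofs are in the appendix.

## 2 Overview of Results

An example shows what can happen. Let $x=u+v$, where $u$ and $v$ are independent centered normal variables with variances $1/3$ and $2/3$. Let $y=x^2+\varepsilon$ and $\mathbf w=(v,\ x^2+3u^2)'$, so that (1.1) holds with $\boldsymbol\gamma=\mathbf 0$. The residual of $x$ is $u$, and that of $x^2$ is $(x^2-3u^2)/2$. The residualized plot therefore estimates
$$\mathbb E[(x^2-3u^2)/2\,|\,u]=\tfrac13-u^2 ,$$
which is the true parabola turned upside down.

### Contribution 1: The Set of Possible Plots

Theorem 1 describes all curves that controls can produce from a given $\mu$ and a given first stage. When the first stage is Gaussian, the set is a ball in $L^2$. It contains *every* departure from the regression line whose norm is at most $R^2/2$ times the distance from $\mu$ to the affine functions. The factor $R^2/2$ is sharp.

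### Contribution 2: What Fixed Effects Preserve

Group dummies are better behaved. If $\mu$ is increasing, the dots lie in a cone that can be checked by linear programming, and Theorem 2 shows that no smaller closed set will do. Curvature is lost entirely: with $\mu(x)=x^2$, every pattern of $J$ dots summing to zero can be produced by $J$ groups.

### Contribution 3: A Lower Bound for All Corrections

Theorem 3 shows that, in Gaussian designs, residualization costs as much as normal measurement error in $x$ with variance of order $R^2+d/n$. When this quantity stays away from zero, the best rate is logarithmic, although the raw data support the usual polynomial rate. The term $d/n$ is present even if $x$ is randomly assigned. For Lipschitz $\mu$, the rate $n^{-1/3}$ survives residualization on independent controls if and only if $d=O(n^{1/3})$.

### Related Work and Technicalities

The closest work is CCFF. Their published version adds examples in which both the shape and the support of the plot are distorted. The unbinned display is the added-variable plot, whose weakness at revealing curvature was studied by Berk and Booth (1995) and Cook (1996). To our knowledge, these papers contain neither a characterization of the possible plots nor a bound for all corrections. Huang et al. (2026) give an example in which averaging within bins hides a model violation, which is a different source of loss.

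The geometry behind Theorem 1 is that of the ellipsoid of constrained least squares estimates in Leamer (1978). The necessity part of Theorem 2 writes a monotone function as a mixture of steps, as in Yitzhaki (1996) and Angrist and Krueger (1999).

Logarithmic rates under normal measurement error are due to Carroll and Hall (1988), Fan (1991) and, for regression, Fan and Truong (1993). Fan (1992) and Delaigle (2008) allow the error variance to vanish. We use the high-frequency perturbations of this literature and the kernel of Stefanski and Carroll (1990).

Those lower bounds do not apply directly to least squares residuals. Residuals are dependent, they involve $2(d+1)$ estimated coefficients, and they satisfy exact orthogonality relations that could reveal information about $\mu$. Our main technical result, Lemma 1, shows that this extra information cannot improve the rate, even when $d$ is proportional to $n$.

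## 3 Formalizing Residualized Binscatter

Let (1.1) hold with all its terms and $x$ square integrable. Write $\mathbb L(\cdot|\mathbf w)$ for linear projection on $(1,\mathbf w)$ and $\|\cdot\|$ for the $L^2$ norm. Set $v=\mathbb L(x|\mathbf w)$, $u=x-v$ and $R^2=\mathbb V[v]/\mathbb V[x]<1$. We call the joint law of $(u,v)$ the *first stage*. The estimand of residualized binscatter (CCFF, 2019, Section 3.3) is
$$g(u)=\mathbb E[y-\mathbb L(y|\mathbf w)\,|\,u]=\mathbb E[\mu(x)-\mathbb L(\mu(x)|\mathbf w)\,|\,u].$$

Fix $\mu$ and a first stage. Call a curve *attainable* if it equals $g$ for some finite vector of controls with that first stage. Decompose
$$\mu(x)=\beta_0+\beta u+\beta_1v+e,\qquad e\perp 1,u,v,$$
and let $\nu=\mathbb E[\mathbb V[v|u]]$. We use the conventions $0/0=0$ and $c/0=\infty$ for $c>0$.

**Theorem 1** (Attainable Curves). *A square integrable curve $g$ is attainable if and only if the function $k=g-\beta u-\frac12\mathbb E[e|u]$ satisfies*
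$$\mathbb E[k]=\mathbb E[ku]=0,\qquad \|k\|^2+\frac{(\mathbb E[kv])^2}{\nu}\le\frac{\|e\|^2}{4}.\tag{3.1}$$
*Every attainable curve is attained with at most two controls.*

Let $N(\mu)$ be the $L^2$ distance from $\mu(x)$ to the affine functions of $x$. Call a square integrable function $f(u)$ a *departure* if it is orthogonal to $1$ and $u$.

**Corollary 1** (Arbitrary Shapes).

*(i) Every attainable curve satisfies $\|g-\beta u\|\le N(\mu)$.*

*(ii) Unless $\mu(x)=a(u)+cv$ almost surely for some function $a$ and constant $c$, the curve $\beta u+f$ is attainable for every departure $f$ of sufficiently small norm.*

*(iii) If the first stage is Gaussian, $\beta u+f$ is attainable for every departure with $\|f\|\le R^2N(\mu)/2$. For quadratic $\mu$, no larger radius has this property.*

**Remark 1** (Regularity). The construction is compatible with Assumption 1 of CCFF (2019). It satisfies that assumption when $x$ is uniform, the conditional density of $v$ given $x$ is jointly smooth and compactly supported in $v$, $\mu$ is smooth, $g$ is bounded, the inequality in (3.1) is strict, and $\varepsilon$ is an independent normal variable. ⌟

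## 4 Fixed Effects

Now let $\mathbf w$ consist of dummies for finitely many groups, so that $u=x-\mathbb E[x|\mathbf w]$. Fix the law $F$ of $u$. Assume that it has mean zero and a density bounded above and away from zero on its support $[q_0,q_J]$. Let $q_0<\dots<q_J$ be the edges of its $J\ge2$ quantile bins $\mathcal B_j$. The population *dots* are $\bar g_j=\mathbb E[g(u)|u\in\mathcal B_j]$, and they sum to zero.

Call a pair $(\boldsymbol\pi^-,\boldsymbol\pi^+)$ of probability vectors in $\mathbb R^J$ a *split* if, for some $k$, the first is supported on $\{1,\dots,k\}$, the second is supported on $\{k,\dots,J\}$, and
$$\sum_j\pi_j^-q_{j-1}\le0\le\sum_j\pi_j^+q_j .\tag{4.1}$$
Let $\mathcal C$ be the convex cone generated by the differences $\boldsymbol\pi^+-\boldsymbol\pi^-$. For each $k$ the splits form a polytope. Hence $\mathcal C$ is closed and polyhedral, and membership is a linear program with $O(J^2)$ variables.

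**Theorem 2** (Shape Restrictions under Fixed Effects). *Consider fixed effects models in which $u$ has law $F$.*

*(i) If $\mu$ is nondecreasing, the vector of dots belongs to $\mathcal C$. Every point in the relative interior of $\mathcal C$ is the vector of dots of a model with smooth, strictly increasing $\mu$.*

*(ii) Every vector summing to zero is the vector of dots of a model with $J$ groups and $\mu(x)=x^2$. The same holds for $\mu(x)=-x^2$.*

**Corollary 2** (Comparing Dots). *For nondecreasing $\mu$, all tail sums $\sum_{j>k}\bar g_j$ are nonnegative, and so $\bar g_1\le0\le\bar g_J$. If $q_1<0<q_{J-1}$, then for every pair $j<k$ other than $(1,J)$, some model with strictly increasing $\mu$ has $\bar g_j>\bar g_k$.*

The tail sums do not exhaust the restrictions. Take $F$ uniform on $[-1,1]$, $J=10$, $\bar g_7=-1$, $\bar g_8=1$, and all other dots zero. Only one tail sum is nonzero, so any nonzero generator used to represent this vector must be proportional to it. Then $\boldsymbol\pi^-$ is supported on bins 7 and 8, which violates (4.1). No nondecreasing function produces this plot.

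## 5 Undoing Residualization

We now consider a design in which the distortion has a known form. Fix $\alpha\ge1$ and let $\ell=\lceil\alpha\rceil-1$. Let $\mathcal H$ be the class of functions on $\mathbb R$ with $|\mu^{(j)}|\le1$ for $0\le j\le\ell$ and $|\mu^{(\ell)}(x)-\mu^{(\ell)}(x')|\le|x-x'|^{\alpha-\ell}$.

**Assumption G.** *The sample of size $n$ is i.i.d. from (1.1), with $\mu\in\mathcal H$ and $\boldsymbol\gamma\in\mathbb R^d$ unknown. The vector $(x,\mathbf w')$ has a known nonsingular Gaussian law, with $x\sim\mathsf N(0,1)$, $R^2\le1/2$ and $1\le d\le n/4$. The error is standard normal and independent of $(x,\mathbf w')$.*

Both $R^2$ and $d$ may vary with $n$. Unlike CCFF's assumption, this one gives $x$ unbounded support.

The *residualized sample* consists of the vectors $\tilde{\mathbf x}$ and $\tilde{\mathbf y}$ of least squares residuals of $x$ and $y$ on $(1,\mathbf w)$, together with the sample means of $x$ and $y$. The target is
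$$\theta(\mu)=\mu(0)-\mathbb E[\mu(x)],$$
the height of a correctly centered plot at the mean of $x$. Define
$$r=R^2+\frac dn,\qquad L=\log(3+nr^{\alpha+1/2}),\qquad h_n=\max\Big\{n^{-\frac1{2\alpha+1}},\sqrt{r/L}\Big\}.$$

We compare the residualized sample with a measurement error experiment $\mathcal E(\tau)$. In it, one observes $n$ independent copies of $(s,\mu(x)+\varepsilon)$, where $s\sim\mathsf N(0,1-\tau^2)$, $x-s\sim\mathsf N(0,\tau^2)$ and $\varepsilon$ are independent. Let
$$\mathcal H_n=\big\{\mu\in\mathcal H:\ \sup|\mu|\le(\log n)^{-1/2},\ |\mathbb E[x\mu(x)]|\le n^{-1/2}\big\}.$$
Estimators may be randomized. Constants, and the meaning of "large $n$", depend only on $\alpha$ and on the tolerance $\eta$ below.

**Lemma 1** (Comparison with Measurement Error). *Let Assumption G hold with $\boldsymbol\gamma=\mathbf 0$ and $r\ge n^{-2/3}$, and set $\tau^2=r/8$. For each $\eta>0$ there is $C$ such that the following holds for large $n$. For every estimator $\widehat\theta$ based on the residualized sample, there is an estimator $\check\theta$ in $\mathcal E(\tau)$ with*
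$$\mathbb P_\mu[\widehat\theta\in I]\le\eta+C\,\mathbb P_\mu[\check\theta\in I]^{1/2}\qquad\text{for all }\mu\in\mathcal H_n\text{ and all intervals }I.$$

The constant in Lemma 1 can be large. We therefore need a lower bound in $\mathcal E(\tau)$ that makes the probability of success arbitrarily small.

**Lemma 2** (A Difficult Prior). *Let $\tau^2=r/8$ if $r\ge n^{-2/3}$, and $\tau=0$ otherwise. For large $n$ there is a prior $\Pi$ on $\mathcal H_n$ such that every estimator $\check\theta$ in $\mathcal E(\tau)$ satisfies*
$$\int\mathbb P_\mu\big[|\check\theta-\theta(\mu)|\le c\,h_n^\alpha\big]\,d\Pi(\mu)\le Cc^{1/4}\qquad\text{for all }c>0.$$

**Theorem 3** (Minimax Rate after Residualization). *Let Assumption G hold. For each $\eta>0$ there are $c,C>0$ such that, for large $n$:*

*(i) Every estimator based on the residualized sample satisfies*
$$\sup_{\mu,\boldsymbol\gamma}\mathbb P\big[|\widehat\theta-\theta(\mu)|>c\,h_n^\alpha\big]\ge1-\eta.$$

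*(ii) Some estimator based on the residualized sample satisfies*
$$\sup_{\mu,\boldsymbol\gamma}\mathbb P\big[|\widehat\theta-\theta(\mu)|>Ch_n^\alpha\big]\le\eta.$$

*(iii) Some estimator based on the raw sample satisfies the bound in (ii) with $n^{-\alpha/(2\alpha+1)}$ in place of $h_n^\alpha$.*

To relate this to CCFF, take $\alpha=p+1$, the smoothness exploited by a binscatter of polynomial order $p$. Their IMSE-optimal number of bins has order $J=n^{1/(2p+3)}$. The product $Jh_n$ is bounded exactly when $nr^{\alpha+1/2}$ is. Under Assumption G, residualization therefore preserves the rate $n^{-(p+1)/(2p+3)}$ if and only if
$$J^2\Big(R^2+\frac dn\Big)=O(1).\tag{5.1}$$
Informally, the fitted values removed from $x$ must be no larger in order than the width of a bin. For independent controls, (5.1) reads $d=O(n^{(2p+1)/(2p+3)})$. If $R^2$ or $d/n$ is bounded away from zero, the optimal rate is $(\log n)^{-\alpha/2}$.

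## 6 Recommendations for Practice

Researchers who have the data should use CCFF's semi-linear adjustment. For readers of an existing residualized plot, and setting sampling error aside, we suggest the following.

**Step 1.** Treat a departure from a straight line as evidence that $\mu$ is nonlinear, by Corollary 1(i). A straight line does not establish linearity.

**Step 2.** Do not infer convexity or concavity without further knowledge of the design, even if the only controls are fixed effects.

**Step 3.** With one set of fixed effects, assess monotonicity through tail sums of the centered dots, or through $\mathcal C$ if the bin edges are reported. A decline between adjacent dots does not by itself contradict an increasing $\mu$.

**Step 4.** Before attempting a correction, compare $R^2+d/n$ with $J^{-2}$. In the Gaussian benchmark, this comparison decides whether the usual rate is still available.

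## 7 Conclusion

CCFF showed that residualized binscatter estimates the wrong curve. We have described which curves it can estimate and what remains of monotonicity and convexity under fixed effects. For Gaussian designs, we have found the exact rate at which the central height of the true curve can be recovered. That proof uses rotation invariance of the controls, and we leave the corresponding rate for many dummy variables open.

## References

Angrist, J. D., and A. B. Krueger (1999): "Empirical Strategies in Labor Economics," in *Handbook of Labor Economics*, vol. 3A. Elsevier.

Berk, K. N., and D. E. Booth (1995): "Seeing a Curve in Multiple Regression," *Technometrics*, 37, 385–398.

Carroll, R. J., and P. Hall (1988): "Optimal Rates of Convergence for Deconvolving a Density," *Journal of the American Statistical Association*, 83, 1184–1186.

Cattaneo, M. D., R. K. Crump, M. H. Farrell, and Y. Feng (2019): "On Binscatter," arXiv:1902.09608, first version.

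——— (2024): "On Binscatter," *American Economic Review*, 114, 1488–1514.

Cook, R. D. (1996): "Added-Variable Plots and Curvature in Linear Regression," *Technometrics*, 38, 275–278.

Delaigle, A. (2008): "An Alternative View of the Deconvolution Problem," *Statistica Sinica*, 18, 1025–1045.

Fan, J. (1991): "On the Optimal Rates of Convergence for Nonparametric Deconvolution Problems," *Annals of Statistics*, 19, 1257–1272.

——— (1992): "Deconvolution with Supersmooth Distributions," *Canadian Journal of Statistics*, 20, 155–169.

Fan, J., and Y. K. Truong (1993): "Nonparametric Regression with Errors in Variables," *Annals of Statistics*, 21, 1900–1925.

Huang, X., T. Lamadon, M. Mogstad, A. Shaikh, and D. Wilhelm (2026): "Do Firm Effects Add Up?" arXiv:2611.35915.

Leamer, E. E. (1978): *Specification Searches*. Wiley.

Rudelson, M., and R. Vershynin (2015): "Small Ball Probabilities for Linear Images of High-Dimensional Distributions," *International Mathematics Research Notices*, 2015, 9594–9617.

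Stefanski, L. A., and R. J. Carroll (1990): "Deconvoluting Kernel Density Estimators," *Statistics*, 21, 169–184.

Stepner, M. (2014): "Binned Scatterplots: Introducing -binscatter- and Exploring its Applications," 2014 Stata Conference.

Yitzhaki, S. (1996): "On Using Linear Regressions in Welfare Economics," *Journal of Business & Economic Statistics*, 14, 478–486.

## Appendix: Proofs

### A.1 Proofs for Section 3

**Theorem 1.** Suppose $g$ is attained by $\mathbf w$. Let $P$ project on the orthogonal complement of $\mathrm{span}(1,v)$ in $\mathrm{span}(1,\mathbf w)$. Since $u\perp(1,\mathbf w)$,
$$\mu(x)-\mathbb L(\mu(x)|\mathbf w)=\beta u+e/2+z,\qquad z=e/2-Pe.$$
Here $z\perp1,u,v$, $\|z\|=\|e\|/2$ and $k=\mathbb E[z|u]$. This gives the two equalities in (3.1). Moreover,
$$0=\mathbb E[zv]=\mathbb E[kv]+\mathbb E\big[(z-k)(v-\mathbb E[v|u])\big].$$
By Cauchy–Schwarz, $\|z-k\|^2\ge(\mathbb E[kv])^2/\nu$. The inequality in (3.1) follows from $\|z\|^2=\|k\|^2+\|z-k\|^2$.

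Conversely, assume (3.1). With $\xi$ an independent standard normal variable, define
$$z=k-\frac{\mathbb E[kv]}{\nu}\big(v-\mathbb E[v|u]\big)+c\,\xi,$$
where (3.1) allows us to choose $c$ so that $\|z\|=\|e\|/2$. Then $z\perp1,u,v$ and $\mathbb E[z|u]=k$. Take $\mathbf w=(v,\ e/2-z)'$. Its second entry is orthogonal to $1,u,v$, so $\mathbb L(x|\mathbf w)=v$. That entry is also orthogonal to $e/2+z$, so the residual of $\mu(x)$ is $\beta u+e/2+z$. The conditional mean of this residual given $u$ is $g$. ∎

**Corollary 1.** (i) We have $\|g-\beta u\|\le\|e-Pe\|\le\|e\|\le N(\mu)$.

(ii) The hypothesis implies $\nu>0$. The line $g=\beta u$ corresponds to $k=\mathbb E[z|u]$ with $z=-e/2$. The Cauchy–Schwarz step is strict unless $e-\mathbb E[e|u]$ is a multiple of $v-\mathbb E[v|u]$, which is the excluded case. So (3.1) holds strictly at the line, and hence for all small departures.

(iii) Now $u$ and $v$ are independent, so $\mathbb E[kv]=0$. Their conditional means given $x$ are affine, so $e$ is the residual of $\mu(x)$ on $(1,x)$ and $\|e\|=N(\mu)$. Conditioning on $u$ sends the $j$th Hermite polynomial in standardized $x$ to $(1-R^2)^{j/2}$ times the same polynomial in standardized $u$. Hence $\|\mathbb E[e|u]\|\le(1-R^2)\|e\|$, with equality for quadratic $\mu$. By (3.1), the largest attainable ball around $\beta u$ has radius $(\|e\|-\|\mathbb E[e|u]\|)/2$. ∎

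### A.2 Proofs for Section 4

**Theorem 2(i).** Within a group, a nondecreasing $\mu$ is almost surely a constant plus a nonnegative mixture of steps $\mathbb 1(u>t)$. Let $P$ be the group's law of $u$ and $a=P(u>t)$. Steps with $a\in\{0,1\}$ contribute nothing. Otherwise, let $P^-$ and $P^+$ be the conditional laws below and above $t$. Then
$$\mathbb E_P\big[(\mathbb 1(u>t)-a)\mathbb 1(u\in\mathcal B_j)\big]=a(1-a)\big(P^+(\mathcal B_j)-P^-(\mathcal B_j)\big).\tag{A.1}$$
Since $P$ has mean zero, $P^-$ has nonpositive mean and $P^+$ has nonnegative mean. Their bin probabilities thus form a split. Integrating over $t$ and summing over groups shows that the dots lie in $\mathcal C$.

Let $\mathcal A$ be the set of dot vectors produced by smooth, strictly increasing functions. It is closed under positive scaling. It is also convex. Indeed, given two models, translate the second function and its groups up and to the right, join the two functions smoothly, and mix the populations. The law of $u$ is still $F$, and the dots mix linearly.

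Now take a split with index $k$. By moving arbitrarily little mass to bins $1$ and $J$, we may assume that both inequalities in (4.1) are strict. Let $P^-$ spread mass $\pi_j^-$ uniformly over a short interval at the left end of each $\mathcal B_j$. Define $P^+$ likewise at the right ends. Their means have strictly opposite signs, and the midpoint $t$ of $\mathcal B_k$ separates their supports.

Some mixture $P$ of $P^-$ and $P^+$ has mean zero. For small $c>0$ we can write $F=cP+(1-c)P_0$, where $P_0$ is a probability law with mean zero. Use two groups with these residual laws. Center the first at zero, place the second entirely to the left of $t$, and set $\mu(x)=\mathbb 1(x>t)$. By (A.1), the dots are a positive multiple of $\boldsymbol\pi^+-\boldsymbol\pi^-$.

Approximating the step boundedly by smooth, strictly increasing functions shows that $\mathcal A$ has closure $\mathcal C$. A convex set contains the relative interior of its closure. ∎

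**Theorem 2(ii).** For a mean-zero law $P$ with bounded density on $[q_0,q_J]$, let $\mathbf D(P)$ have entries $\mathbb E_P[u\mathbb 1(u\in\mathcal B_j)]$. These vectors span the hyperplane of vectors summing to zero. To see this, suppose $\boldsymbol\psi$ is orthogonal to all of them. Letting $P$ concentrate near points $a<0<b$, interior to bins $i$ and $j$, gives $\psi_i=\psi_j$. Hence $\boldsymbol\psi$ is constant.

Choose a basis $\mathbf D(P_1),\dots,\mathbf D(P_{J-1})$ and write $F=c\sum_{l\ge1}P_l+(1-(J-1)c)P_0$ with $c$ small. Give group $l$ the residual law $P_l$ and the mean $v_l$, with $v_0=0$. In that group the residual of $x^2$ is $2v_lu+u^2-\mathbb E_{P_l}[u^2]$. The dots equal $2Jc\sum_{l\ge1}v_l\mathbf D(P_l)$ plus a fixed vector summing to zero. They cover the hyperplane as the $v_l$ vary. Changing signs handles $-x^2$. ∎

**Corollary 2.** Every generator of $\mathcal C$ has nonnegative tail sums. For the second claim, suppose $j>1$ and choose $l\in\{J-1,J\}$ with $l\ne k$. Put $\boldsymbol\pi^-$ on bin 1. Let $\boldsymbol\pi^+$ put a small mass on bin $j$ and the rest on bin $l$. This is a split because $q_l>0$. Its difference is positive at $j$ and zero at $k$, so nearby points of $\mathcal A$ have $\bar g_j>\bar g_k$. The case $k<J$ is symmetric. ∎

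### A.3 Preliminaries for Section 5

An invertible affine change of the controls leaves the residuals unchanged. We may therefore assume that $w_1=\rho x+\sqrt{1-\rho^2}\,\xi$, where $\rho=\sqrt{R^2}$ and $x,\xi,w_2,\dots,w_d$ are independent standard normal variables.

From here on, $\mathbf x,\mathbf y,\mathbf w_j$ denote sample vectors in $\mathbb R^n$, $|\cdot|$ is the Euclidean norm, and $\phi$ is the standard normal density. Stochastic orders are uniform in $\mu$, $\rho$ and $d$. We use three facts.

**(F1)** Let $V$ be a uniformly distributed $k$-dimensional subspace of an $N$-dimensional space, $1\le k<N$. The residual of a fixed $\mathbf z\neq\mathbf 0$ on $V$ is
$$\tilde{\mathbf z}=B\mathbf z+\sqrt{B(1-B)}\,|\mathbf z|\,\mathbf e,\qquad B\sim\mathrm{Beta}\big(\tfrac{N-k}2,\tfrac k2\big),$$
where $\mathbf e$ is independent of $B$ and uniform on the unit sphere of $\mathbf z^\perp$. Given $\tilde{\mathbf z}$, the space $V$ is the sum of the line through $\mathbf z-\tilde{\mathbf z}$ and a uniform $(k-1)$-dimensional subspace of $\{\mathbf z,\tilde{\mathbf z}\}^\perp$. Both statements follow from rotation invariance.

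**(F2)** If a random vector has independent coordinates with densities bounded by $D$, its orthogonal projection on any $k$-dimensional subspace has density at most $(CD)^k$, with $C$ absolute (Rudelson and Vershynin, 2015, Theorem 1.1).

**(F3)** Suppose $(x,\mathbf z)$ is Gaussian and independent of $\varepsilon$, with $\mathbb V[x|\mathbf z]\ge\tau^2$. Then a sample of $(\mathbf z,\mu(x)+\varepsilon)$ can be simulated from $\mathcal E(\tau)$ without knowing $\mu$. Rescaling $s$ and adding independent noise produces $\mathbb E[x|\mathbf z]$. The component of $\mathbf z$ orthogonal to this variable is independent of it and of $x$, and can be drawn separately.

### A.4 Proof of Lemma 1

Throughout, $A$ is a large constant depending on $\eta$.

**Case 1: $\rho^2\ge d/n$.** Condition on the projection $\mathbf M$ onto $\{\mathbf 1,\mathbf w_2,\dots,\mathbf w_d\}^\perp$, which is independent of $(\mathbf x,\mathbf y,\mathbf w_1)$. For $\boldsymbol\delta\in\mathbb R^2$, put
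$$\mathbf S_{\boldsymbol\delta}=[\mathbf x,\mathbf y]-\mathbf w_1\boldsymbol\delta',\qquad Z=\mathbf 1'\mathbf w_1/\sqrt n,$$
and let $\widehat{\boldsymbol\delta}$ solve $\mathbf S_{\boldsymbol\delta}'\mathbf M\mathbf w_1=\mathbf 0$. The residuals are $\mathbf M\mathbf S_{\widehat{\boldsymbol\delta}}$. The residualized sample, including the means, is thus a function of $(\mathbf S_{\widehat{\boldsymbol\delta}},\widehat{\boldsymbol\delta},Z)$.

*A typical event.* Let $\mathcal O$ be the open set of $(\mathbf S,\boldsymbol\delta,z)$ such that
$$\lambda_{\min}(\mathbf S'\mathbf M\mathbf S)>\frac n{10},\quad\max_{i,j}|S_{ij}|<3\sqrt{\log n},\quad|\boldsymbol\delta-(\rho,0)'|<\frac A{\sqrt n},\quad|z|<A.$$
For i.i.d. pairs $(a_i,b_i)$ with bounded fourth moments, $\mathbf a'\mathbf M\mathbf b=(n-d)\mathrm{Cov}(a,b)+O_{\mathbb P}(\sqrt n)$. Also, $\mathrm{Cov}(x,y)$ and $\mathrm{Cov}(w_1,y)$ are at most $n^{-1/2}$ in absolute value on $\mathcal H_n$. Together with Gaussian tail bounds, this shows that with probability at least $1-\eta$ we have $(\mathbf S_{\widehat{\boldsymbol\delta}},\widehat{\boldsymbol\delta},Z)\in\mathcal O$ and $|\mathbf w_1|^2\le2n$.

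*A conditional density bound.* Fix $\boldsymbol\delta$ and $\mathbf S$ satisfying the restrictions in $\mathcal O$. Given $\mathbf S_{\boldsymbol\delta}=\mathbf S$, the coordinates of $\mathbf w_1$ are independent. The density of the $i$th at $w$ is proportional to a normal density with mean $o(1)$ and variance $1+o(1)$, multiplied by
$$\exp(-S_{i2}t-t^2/2),\qquad t=\delta_2w-\mu(S_{i1}+\delta_1w).$$
Since $\sup|\mu|\le(\log n)^{-1/2}$, this factor is at most $C\exp(|w|)$ everywhere and at least $1/C$ on $[-1,1]$. The conditional densities are therefore bounded. The columns of $\mathbf M\mathbf S$ are orthogonal to $\mathbf 1$, so (F2) bounds the conditional density of $(\mathbf S'\mathbf M\mathbf w_1,Z)\in\mathbb R^3$ by $C/n$.

*Removing the estimation of $\boldsymbol\delta$.* We use the Kac–Rice device. Let $G\ge0$ be continuous with compact support in $\mathcal O$. Because $\mathbf S_{\boldsymbol\delta}'\mathbf M\mathbf w_1=(\mathbf w_1'\mathbf M\mathbf w_1)(\widehat{\boldsymbol\delta}-\boldsymbol\delta)$,
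$$G(\mathbf S_{\widehat{\boldsymbol\delta}},\widehat{\boldsymbol\delta},Z)=\lim_{b\downarrow0}\frac{(\mathbf w_1'\mathbf M\mathbf w_1)^2}{\pi b^2}\int G(\mathbf S_{\boldsymbol\delta},\boldsymbol\delta,Z)\,\mathbb 1\big(|\mathbf S_{\boldsymbol\delta}'\mathbf M\mathbf w_1|\le b\big)\,d\boldsymbol\delta .$$
Fatou's lemma, Fubini's theorem and the density bound give
$$\mathbb E\big[G(\mathbf S_{\widehat{\boldsymbol\delta}},\widehat{\boldsymbol\delta},Z)\mathbb 1(|\mathbf w_1|^2\le2n)\big]\le Cn\iint\mathbb E\big[G(\mathbf S_{\boldsymbol\delta},\boldsymbol\delta,z)\big]\,d\boldsymbol\delta\,dz .$$
This is an inequality between finite measures on $\mathcal O$, so it extends to Borel sets. The range of $(\boldsymbol\delta,z)$ has volume $2\pi A^3/n$. Thus, at the cost of an additive $\eta$ and a factor $CA^3$, we may replace $(\widehat{\boldsymbol\delta},Z)$ by a uniform draw from that range, independent of the data.

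*Reduction to $\mathcal E(\tau)$.* Given $(\mathbf x,\mathbf w_1)$, the second column of $\mathbf S_{\boldsymbol\delta}$ is the Gaussian vector $\mathbf y$ shifted by $-\delta_2\mathbf w_1$. The likelihood ratio of this shift has second moment $\mathbb E\exp(\delta_2^2|\mathbf w_1|^2)=(1-2\delta_2^2)^{-n/2}$, which is bounded in terms of $A$. By Cauchy–Schwarz, any probability is at most a constant times the square root of its value without the shift.

What remains is an i.i.d. sample of $(x-\delta_1w_1,y)$. Since $\rho\sqrt n\to\infty$,
$$\mathbb V[x|x-\delta_1w_1]=\frac{\delta_1^2(1-\rho^2)}{(\delta_1-\rho)^2+1-\rho^2}\ge\frac{\rho^2}2\ge\frac r4 .$$
Fact (F3) completes this case.

**Case 2: $d/n>\rho^2$.** Here $d\ge n^{1/3}/2$. After projection onto $\{\mathbf 1,\mathbf w_1\}^\perp$, the other controls span a uniform $(d-1)$-dimensional subspace $V$, independent of $(\mathbf x,\mathbf y,\mathbf w_1)$. Let $\mathbf b$ be the projection of $\mathbf y$ on $V$. Given $(\mathbf w_1,\mathbf y)$, the vector $\mathbf b$ is independent of $\mathbf x$, and its law does not involve $\mu$. The residual $\tilde{\mathbf y}$ is a function of $(\mathbf w_1,\mathbf y,\mathbf b)$.

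*An exact representation.* Let $E=\{\mathbf 1,\mathbf w_1,\mathbf y,\mathbf b\}^\perp$, and use the subscript $E$ for projection on it. Two applications of (F1) give
$$\tilde{\mathbf x}=\frac{\mathbf x'\tilde{\mathbf y}}{|\tilde{\mathbf y}|^2}\,\tilde{\mathbf y}+(\mathbf x'\mathbf f)\,\mathbf f .$$
Here $\mathbf f$ is a unit vector in $E$ at an acute angle $\Theta$ to $\mathbf x_E$, and its component orthogonal to $\mathbf x_E$ has a uniform direction. The angle is independent of that direction and of $(\mathbf x,\mathbf w_1,\mathbf y,\mathbf b)$. Moreover, $\cot^2\Theta$ is distributed as the ratio of independent $\chi^2_{n-d-2}$ and $\chi^2_{d-2}$ variables.

Take an independent $\boldsymbol\zeta\sim\mathsf N(\mathbf 0,\mathbf I_n)$ and decompose it orthogonally on $E$ as $\boldsymbol\zeta_E=\zeta_0\mathbf x_E/|\mathbf x_E|+\boldsymbol\zeta_\perp$. Define
$$t=\frac{|\boldsymbol\zeta_\perp|\cot\Theta-\zeta_0}{|\mathbf x_E|},\qquad\mathbf s=t\mathbf x+\boldsymbol\zeta .\tag{A.2}$$
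Then $\mathbf s_E/|\mathbf s_E|$ has exactly the conditional law of $\mathbf f$, and we take it to be $\mathbf f$.

Let $\mathbf Z\in\mathbb R^5$ hold the inner products of $\boldsymbol\zeta$ with the Gram–Schmidt basis of $(\mathbf 1,\mathbf w_1,\mathbf y,\mathbf b,\mathbf s)$. The span of this basis contains $\mathbf 1$, $\tilde{\mathbf y}$ and $\mathbf f$, and $\mathbf x=(\mathbf s-\boldsymbol\zeta)/t$. The residualized sample is therefore a function of $(\mathbf w_1,\mathbf y,\mathbf b,\mathbf s,t,\mathbf Z)$. We now replace $t$ and $\mathbf Z$ by artificial draws.

*Replacing $t$.* The residual sum of squares of $\mathbf x$ on $(\mathbf 1,\mathbf w_1,\mathbf y)$ is $n(1-\rho^2)+O_{\mathbb P}(\sqrt n)$, because $|\mathrm{Cov}(x,y)|\le n^{-1/2}$. The vector $\mathbf b$ adds a uniformly random direction and removes only $O_{\mathbb P}(1)$ more. Also, $|\boldsymbol\zeta_\perp|^2=n+O_{\mathbb P}(\sqrt n)$. Hence, with probability at least $1-\eta/2$, we have $|\boldsymbol\zeta_\perp|/|\mathbf x_E|\in[1/2,2]$, $|\zeta_0|/|\mathbf x_E|\le1/2$, and
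$$t\in T=\big[t_0(1-A/\sqrt d),\ t_0(1+A/\sqrt d)\big],\qquad t_0^2=\frac{n-d}{d(1-\rho^2)}\ge3 .$$

By Stirling's formula, $\log\chi^2_{d-2}$ has density at most $C\sqrt d$, and so does $\log\cot\Theta$. Given $(\mathbf x,\mathbf w_1,\mathbf y,\mathbf b,\boldsymbol\zeta)$, equation (A.2) makes $t$ affine in $\cot\Theta$. Under the bounds just stated, its conditional density on $T$ is at most $C\sqrt d/t_0$. This is at most $2CA$ times the uniform density on $T$. Consequently,
$$\mathbb P[\widehat\theta\in I]\le\eta/2+C_1\mathbb P'[\widehat\theta\in I],$$
where $C_1=2CA$ and, under $\mathbb P'$, $t$ is uniform on $T$ and independent of $(\mathbf x,\mathbf w_1,\mathbf y,\mathbf b,\boldsymbol\zeta)$.

*Replacing $\mathbf Z$.* Under $\mathbb P'$, the first four coordinates of $\mathbf Z$ are standard normal. The fifth is
$$\frac{t\,\boldsymbol\zeta'\mathbf x_E+|\boldsymbol\zeta_E|^2}{|\mathbf s_E|}=\frac n{|\mathbf s_E|}+O_{\mathbb P}(1),$$
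since $t\ge1$ and $|\mathbf s_E|$ has exact order $t\sqrt n$. Choose $A'$ so that, outside an event of probability $\eta/(2C_1)$, we have $\max_i|y_i|\le3\sqrt{\log n}$ and $\mathbf Z$ lies in the ball of radius $A'$ around $(0,0,0,0,n/|\mathbf s_E|)$.

Given $(\mathbf w_1,\mathbf y,\mathbf b,\mathbf s,t)$, the $\zeta_i$ are independent. Each has density proportional to a normal density with variance $t^2/(t^2+(1-\rho^2)^{-1})\ge1/3$, multiplied by $\exp(y_i\mu(x_i)-\mu(x_i)^2/2)$ with $x_i=(s_i-\zeta_i)/t$. When $|y_i|\le3\sqrt{\log n}$, this factor lies between two positive constants. By (F2), the conditional density of $\mathbf Z$ is bounded. At the cost of that exceptional probability and another constant factor, we may replace $\mathbf Z$ by a uniform draw from the ball.

The estimator can now be computed, using independent randomization, from an i.i.d. sample of $(w_1,\ tx+\zeta,\ y)$. For $t\in T$,
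$$\mathbb V[x|w_1,tx+\zeta]=\frac1{t^2+(1-\rho^2)^{-1}}\ge\frac d{4n}\ge\frac r8 .$$
Apply (F3), and bound the resulting probability by its square root. ∎

### A.5 Proof of Lemma 2

For bounded random variables $U$ and $U'$, the Hermite generating function gives
$$\int\frac{(\mathbb E\phi(y-U)-\mathbb E\phi(y-U'))^2}{\phi(y)}\,dy=\sum_{k\ge1}\frac{(\mathbb E[U^k]-\mathbb E[U'^k])^2}{k!}.\tag{A.3}$$
We construct a family $\mu_\vartheta$ whose one-observation laws $P_\vartheta$ satisfy $\chi^2(P_\vartheta,Q)\le C/n$ for a common $Q$. In both cases below, $a=c_1h^\alpha$, with $c_1\le1$ small enough that $\mu_\vartheta\in\mathcal H$.

*Suppose $r\ge n^{-1/(2\alpha)}$.* Then $L\asymp\log n$, and $h=\tau/\sqrt{\log n}$ has the order of $h_n$. Let
$$\mu_\vartheta(x)=a\cos(x/h+\vartheta),\qquad\vartheta\sim\mathsf U[0,2\pi].$$
We have $|\mathbb E[x\mu_\vartheta(x)]|\le(a/h)\exp(-1/(2h^2))\le n^{-1/2}$ and $a\le(\log n)^{-1/2}$, so $\mu_\vartheta\in\mathcal H_n$.

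Under $Q$, let $y=a\cos\vartheta'+\varepsilon$ be independent of $s$, with $\vartheta'$ uniform. By Jensen's inequality, its density is at least $\phi(y)\exp(-1/2)$. The Fourier coefficients of $\cos^k$ are nonnegative and sum to one. Conditioning on $s$ multiplies each nonconstant harmonic by at most $\exp(-\tau^2/(2h^2))=n^{-1/2}$. Thus
$$\big|\mathbb E[\mu_\vartheta(x)^k|s]-\mathbb E[(a\cos\vartheta')^k]\big|\le a^kn^{-1/2},$$
and (A.3) yields $\chi^2(P_\vartheta,Q)\le C/n$. The target is $\theta(\mu_\vartheta)=a(1-\exp(-1/(2h^2)))\cos\vartheta$.

*Suppose $r<n^{-1/(2\alpha)}$.* Take $h=h_n/\sqrt8$, so that $h^{4\alpha}\le1/n$. Let $\psi$ be an even Schwartz function with $\psi(0)=1$ whose Fourier transform vanishes on $[-1,1]$. Let
$$\mu_\vartheta(x)=\vartheta a\,\psi(x/h),\qquad\vartheta\sim\mathsf U[-1,1],\qquad Q=P_0 .$$
These functions are even and polynomially small, so they belong to $\mathcal H_n$. By (A.3), with Plancherel's identity for the term $k=1$,
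$$\chi^2(P_\vartheta,Q)\le Ch^{2\alpha+1}\exp(-\tau^2/h^2)+Ch^{4\alpha}.$$
If $h_n=n^{-1/(2\alpha+1)}$, which covers the case $\tau=0$, the first term is at most $C/n$. Otherwise $\tau^2/h^2=L$ and $h^2\le r$, which gives the same bound. The target is $\theta(\mu_\vartheta)=\vartheta a(1-\mathbb E[\psi(x/h)])$, where $\mathbb E[\psi(x/h)]=O(h)$.

In both cases, the prior probability that the target lies in a given interval of length $2ch_n^\alpha$ is at most $C\sqrt c$. Let $\mathcal S_\vartheta$ be the event $|\check\theta-\theta(\mu_\vartheta)|\le ch_n^\alpha$. By Fubini's theorem, the prior average of $Q^n(\mathcal S_\vartheta)$ is at most $C\sqrt c$. By Cauchy–Schwarz,
$$P^n_\vartheta(\mathcal S_\vartheta)\le(1+C/n)^{n/2}\,Q^n(\mathcal S_\vartheta)^{1/2}.$$
Average over $\vartheta$ and apply Jensen's inequality. ∎

### A.6 Proof of Theorem 3

**Part (i).** Set $\boldsymbol\gamma=\mathbf 0$. If $r<n^{-2/3}$, the raw sample can be simulated from $\mathcal E(0)$, and Lemma 2 suffices. Otherwise, apply Lemma 1 with tolerance $\eta/2$ and average over $\Pi$. By Lemma 2 and Jensen's inequality, the average probability of $|\widehat\theta-\theta(\mu)|\le ch_n^\alpha$ is at most $\eta/2+Cc^{1/8}$. Choose $c$ small.

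**Part (ii).** Put
$$\kappa=\frac{d-1}{n-2},\qquad\lambda=(1-\kappa)(1-\rho^2),\qquad\sigma^2=\lambda^{-1}-1\le\tfrac83r,\qquad h=3h_n .$$
Let $\chi$ be smooth and even, equal to one near zero and supported in $[-1,1]$. Define
$$K(s)=\frac1{2\pi}\int\chi(h\omega)\exp\Big(\frac{\sigma^2\omega^2}2+\mathrm i\omega s\Big)d\omega,\qquad\widehat\theta=\frac1{n(1-\kappa)\phi(0)}\sum_{i=1}^n\tilde y_iK(\tilde x_i/\lambda).$$

*Step 1: The residuals.* Let $m_i=\mu(x_i)-\mathbb E[\mu(x)]+\varepsilon_i$, so that $\tilde{\mathbf y}$ is the residual of $\mathbf m$. Project $\mathbf x$ off $(\mathbf 1,\mathbf w_1)$ and apply (F1) to the remaining controls. Realize $\mathbf e$ as the normalized residual of an independent standard Gaussian vector $\boldsymbol\zeta$ on $(\mathbf 1,\mathbf x,\boldsymbol\xi)$.

Since $\mathbb E[B]=1-\kappa$ and $\mathbb V[B]\le2\kappa/n$, both $B-(1-\kappa)$ and $\sqrt{1-B}-\sqrt\kappa$ are $O_{\mathbb P}(n^{-1/2})$. Hence $\tilde x_i$ is a linear combination of $\mathbf z_i=(1,x_i,\xi_i,\zeta_i)'$ whose coefficients are within $O_{\mathbb P}(n^{-1/2})$ of those of
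$$(1-\kappa)(x_i-\rho w_{1i})+\sqrt{\kappa\lambda}\,\zeta_i .$$
This variable has variance $\lambda$ and covariance $\lambda$ with $x_i$. Therefore
$$\tilde x_i/\lambda=\widehat{\mathbf a}'\mathbf z_i,\qquad\widehat{\mathbf a}=\mathbf a^*+O_{\mathbb P}(n^{-1/2}),\qquad\mathbf a^*=(0,1,a_2^*,a_3^*)',\quad a_2^{*2}+a_3^{*2}=\sigma^2 .$$

By the second statement in (F1), $\tilde{\mathbf y}$ is the sum of two terms. One is the projection of $\mathbf m$ on $\tilde{\mathbf x}$. The other is obtained by projecting $\mathbf m$ onto $\{\mathbf 1,\mathbf x,\boldsymbol\xi,\boldsymbol\zeta\}^\perp$ and then taking its residual on a uniform $(d-2)$-dimensional subspace there. Apply (F1) again, with a new Gaussian vector $\boldsymbol\zeta^\circ$.

It follows that $\tilde y_i$ is a linear combination of $m_i,1,x_i,\xi_i,\zeta_i,\zeta_i^\circ$. The coefficient on $m_i$ is $1-\kappa+O_{\mathbb P}(n^{-1/2})$. The intercept is $O_{\mathbb P}(n^{-1/2})$, because all the variables are centered. The other coefficients are $O_{\mathbb P}(1)$. When $d\le2$, the unnecessary projections are omitted and the same conclusions hold.

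It remains to study
$$\Phi_U(\mathbf a)=\frac1n\sum_iU_iK(\mathbf a'\mathbf z_i),\qquad U\in\{m,1,x,\xi,\zeta,\zeta^\circ\},$$
uniformly over $\mathbf a=(a_0,a_1,a_2,a_3)'$ in the ball $|\mathbf a-\mathbf a^*|\le A/\sqrt n$, for fixed $A$.

*Step 2: Fluctuations.* Integrating first over $x$ shows that each partial derivative of $\Phi_U$ of order $j\le3$ has variance at most
$$\frac Cn\int K^{(j)}(s)^2ds\le\frac{C\exp(\sigma^2/h^2)}{nh^{1+2j}}.$$
Rescale the ball to unit radius and use the Sobolev embedding of $H^3$ in the bounded functions in dimension four. Since $h\ge n^{-1/2}$ and $\sigma^2/h^2\le L/2$,
$$\sup_{\mathbf a}|\Phi_U-\mathbb E\Phi_U|^2=O_{\mathbb P}\Big(\frac{\exp(L/2)}{nh}\Big)=O_{\mathbb P}(h^{2\alpha}).$$
The last step uses $nh^{2\alpha+1}\ge\max\{1,(\exp(L)-3)/L^{\alpha+1/2}\}\ge c\exp(L/2)$.

*Step 3: Means.* For $U\ne m$, the function $\mathbb E[U\exp(\mathrm i\omega\mathbf a'\mathbf z)]$ and its gradient in $\mathbf a$ are bounded by $C(1+|\omega|^3)\exp(-(\sigma^2+1/2)\omega^2/2)$. So $\mathbb E\Phi_U$ is bounded and Lipschitz, uniformly in $n$. For the four Gaussian choices of $U$, it vanishes at $\mathbf a^*$ because $K$ is even, and is therefore $O(n^{-1/2})$ on the ball.

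For $U=m$, let $G=(\mu-\mathbb E[\mu(x)])\phi$, which has bounded Hölder norm of order $\alpha$. Then
$$\mathbb E\Phi_m(\mathbf a)=\frac1h\int G(x)\,k_b\Big(\frac{a_0+a_1x}h\Big)dx,\qquad b=\frac{\sigma^2-a_2^2-a_3^2}{h^2},$$
where $k_b$ has Fourier transform $\chi(\omega)\exp(b\omega^2/2)$. We have $|b|h^2\le C(\sigma n^{-1/2}+n^{-1})$. Since $\sigma/h\le\sqrt L$ and $h\ge n^{-1/3}$, it follows that $b\to0$.

The kernels $k_b$ have integral one, uniformly rapid decay, vanishing odd moments, and higher even moments of order $O(|b|)$. Taylor's formula gives
$$\mathbb E\Phi_m(\mathbf a)=\frac{G(-a_0/a_1)}{a_1}+O(h^\alpha+|b|h^2)=\phi(0)\theta(\mu)+O(h^\alpha+n^{-1/2}).$$
Since $n^{-1/2}\le h^\alpha$, the three steps show that $\widehat\theta-\theta(\mu)=O_{\mathbb P}(h_n^\alpha)$.

**Part (iii).** On the first half of the sample, regress $y$ on $(1,x,\mathbf w)$ and let $\widehat{\boldsymbol\gamma}$ be the coefficient on $\mathbf w$. The Gaussian matrix with columns $\boldsymbol\xi,\mathbf w_2,\dots,\mathbf w_d$ is independent of $\mathbf x$. Since $d\le n/4$, its smallest singular value after projection off $(\mathbf 1,\mathbf x)$ is at least $c\sqrt n$ with probability tending to one. The vector with entries $\mu(x_i)+\varepsilon_i$ has norm $O_{\mathbb P}(\sqrt n)$. Hence $|\widehat{\boldsymbol\gamma}-\boldsymbol\gamma|=O_{\mathbb P}(1)$.

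On the second half, conditionally on the first, $y-\mathbf w'\widehat{\boldsymbol\gamma}$ equals $\mu(x)+c'x$ plus normal noise independent of $x$. Both $c'$ and the noise variance are $O_{\mathbb P}(1)$, and adding $c'x$ does not change $\theta(\mu)$. A local polynomial fit of order $\ell$ at zero with bandwidth $n^{-1/(2\alpha+1)}$, minus the sample mean, therefore attains the rate $n^{-\alpha/(2\alpha+1)}$. ∎
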